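# Single-Leader Contractivity Forces Near-Reciprocity in Signed DeGroot–Friedkin Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Luan, Razaq, Wu, and Altafini for signed DeGroot–Friedkin (DF) dynamics rests on a quadratic-norm hypothesis called single-leader contractivity (SLC). We determine how far this hypothesis reaches among networks of $n\ge3$ agents whose interaction matrix has $1$ as a simple dominant eigenvalue. Every reciprocal network satisfies SLC. Conversely, after a positive diagonal scaling, every SLC network lies within Frobenius distance $30$ of a symmetric matrix, whatever its size. The squared imaginary parts of its eigenvalues sum to at most $64/27+o(1)$, and this constant is optimal. A regular signed digraph of degree $D$ with $n\ge400D^2$ satisfies SLC if and only if it is undirected, and the order $D^2$ is optimal. For translation-invariant networks we obtain an exact criterion and, given a fixed spectral gap, a lower bound for multi-step relaxations. The DF theory itself extends much further. Under uniform centrality, the largest spectral-norm ball about the averaging matrix on which SLC holds has radius $(1+o(1))\sqrt{2/n}$, whereas the opinion dynamics are well posed on the open ball of radius $1$.

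## I. Introduction

Models of social power describe how a group's influence structure changes as it settles one issue after another. In the DeGroot–Friedkin (DF) model [3], each issue is settled by repeated averaging [2], and an agent's contribution to the outcome becomes her self-weight for the next issue. For cooperative networks the long-run behavior is well understood [3], [4]. That theory allows influence to be entirely one-sided.

Antagonistic ties of the repelling type [5] raise a difficulty that cooperative networks do not have. Opinions may diverge for some self-weights, and social power is then undefined. One must therefore establish stability over a polytope of matrices, a task that is NP-hard for general polytopes [6].

Luan, Razaq, Wu, and Altafini [1] meet this difficulty with single-leader contractivity (SLC), a condition first formulated in the conference version of their paper. It asks that the $n$ matrices obtained by freezing one agent all contract in one quadratic norm. Under SLC and two assumptions on the coupling of topics, they classify the limits of social power. They give a four-agent network that violates SLC and is unstable, and they propose weakening the contractivity requirement as future work. This leaves open which networks satisfy SLC, and how much a weaker hypothesis could gain.

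Quadratic norms are known to be conservative. Olshevsky and Tsitsiklis [7] showed that a class of convergent consensus algorithms on switching graphs has no common quadratic Lyapunov function. Ando and Shih [8] and Ahmadi and Jungers [9] gave worst-case limitations of quadratic and other certificates for general matrix families. These works exhibit families on which a certificate fails. They do not describe the networks on which SLC holds.

This paper shows that SLC is essentially a reciprocity assumption. The total asymmetry of an SLC network, suitably scaled, is bounded by a constant independent of $n$ (Theorem 1). For the spectral form of this bound we find the optimal constant (Theorem 2), and for translation-invariant networks we find a necessary and sufficient condition (Theorem 3). In large regular networks the obstruction is exact: no unreciprocated tie is allowed (Theorem 4). In particular, SLC excludes many cooperative networks covered by the classical theory.

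We then examine three relaxations. Keeping a quadratic norm but allowing several steps can require $\Omega(n)$ steps (Theorem 5). An explicit non-quadratic norm covers a neighborhood of the averaging matrix that does not shrink with $n$. A standard small-gain argument covers a still larger one (Theorem 6).

Sections II and III give the notation and the model. Section IV describes the networks that satisfy SLC, and Section V treats the relaxations. Section VI contains examples, and Section VII concludes. One longer proof is in the Appendix.

## II. Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors, and $\Delta_n$ for the probability simplex. Multiples of $\mathbf 1$ are called constant. The Frobenius norm is $\|\cdot\|_F$, and $\|y\|_P^2=y^\top Py$.

A *positive form* is a real symmetric positive semidefinite matrix whose kernel is exactly $\operatorname{span}\{\mathbf 1\}$. Equivalently, it is an inner product on $\mathcal Y=\mathbb R^n/\operatorname{span}\{\mathbf 1\}$. Vectors with zero sum are the linear functionals on $\mathcal Y$.

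### B. Signed Networks

**Definition 1 (Admissible network).** A matrix $R\in\mathbb R^{n\times n}$, $n\ge3$, is *admissible* if it has zero diagonal, $R\mathbf 1=\mathbf 1$, the eigenvalue $1$ is simple, and all other eigenvalues have modulus less than $1$. Its centrality vector $r$ is defined by $r^\top R=r^\top$ and $r^\top\mathbf 1=1$.

This is Assumption 2 of [1]. An admissible network is called

- *reciprocal* if $r>0$ and $r_iR_{ij}=r_jR_{ji}$ for all $i,j$;
- *translation invariant* if the agents form a finite abelian group and $R_{ij}$ depends only on $j-i$;
- *regular of degree $D$* if $R=A/d$, where every row and column of $A$ has $d_+$ entries $1$, $d_-$ entries $-1$, and zeros elsewhere, with $d=d_+-d_->0$ and $D=d_++d_-$.

In the last two cases $r=\mathbf 1/n$.

### C. Spectral Quantities

Put $L=I-R$, and let $G$ be its group inverse, so that
$$LG=GL=I-\mathbf 1r^\top,\qquad G\mathbf 1=0,\qquad r^\top G=0 .$$
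Sums over $\lambda$ run over the $n-1$ eigenvalues of $R$ other than $1$, with multiplicity, and $\mu=1-\lambda$. Define
$$\mathcal J(R)=\sum_\lambda(\operatorname{Im}\lambda)^2,\qquad 
\Sigma_\gamma(R)=\sum_\lambda\frac{|\mu|-\operatorname{Re}\mu}{2\operatorname{Re}\mu-\gamma|\mu|^2}.$$
Each numerator in $\Sigma_\gamma$ equals $(\operatorname{Im}\lambda)^2/(|\mu|+\operatorname{Re}\mu)$. For $\gamma=1$ the denominator is $1-|\lambda|^2$.

When $r>0$, let $\|y\|_r^2=\sum_i r_i|y_i|^2$, and let $\sigma(R)$ be the corresponding operator norm of $R-\mathbf 1r^\top$. For translation-invariant networks, $\sigma(R)=\max_\lambda|\lambda|$.

## III. Model Formulation

Given self-weights $x\in\Delta_n$, the influence matrix is
$$W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))R .$$
In [1], opinions on $m$ topics evolve by
$$\mathcal A(x)=\operatorname{blkdiag}(C_1,\dots,C_n)\,(W(x)\otimes I_m),$$
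where $C_i$ is the logic matrix of agent $i$. Her next self-weight is the sum of her $m$ entries in the normalized dominant left eigenvector of $\mathcal A(x)$.

We call $R$ *well posed* if $1$ is a simple dominant eigenvalue of $W(x)$ for every $x\in\Delta_n$. Put $Q_j=W(e_j)$ and $\Pi_j=\mathbf 1e_j^\top$.

**Definition 2 (SLC [1]).** $R$ satisfies SLC if there is $P_0\succ0$ such that $\|Q_j-\Pi_j\|_{P_0}<1$ for all $j$.

By [1, Proposition 1], an admissible network satisfying SLC has $r>0$ and is well posed.

## IV. Networks under Single-Leader Contractivity

### A. The Alignment Principle

**Lemma 1 (Certificates).** SLC holds if and only if there is a positive form $P$ with $\|Q_jy\|_P<\|y\|_P$ for all $j$ and all nonconstant $y$.

*Proof:* Given $P_0$, set $\|y\|_P=\min_t\|y+t\mathbf 1\|_{P_0}$ and use $(Q_j-\Pi_j)(y+t\mathbf 1)=Q_jy-y_j\mathbf 1$.

Conversely, compactness gives $\|Q_jy\|_P\le\beta\|y\|_P$ with $\beta<1$. The functional $\mathbf 1^\top(Q_j-\Pi_j)y$ vanishes on constants, so it is bounded by a multiple of $\|y\|_P$. Hence $P_0=P+\varepsilon\mathbf 1\mathbf 1^\top$ works for small $\varepsilon>0$. ∎

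We call such a $P$ a *certificate*. For any positive form $P$, define
$$M=PG,\qquad m_j=Me_j,\qquad f_j=e_j-r,\qquad S_\gamma=M+M^\top-\gamma P .$$
The vectors $m_j$ and $f_j$ are nonzero and have zero sum. Moreover,
$$M\mathbf 1=0,\qquad ML=P,\qquad \sum_j m_jf_j^\top=M. \tag{1}$$
When $S_\gamma$ is a positive form, let $\langle\cdot,\cdot\rangle_*$ and $|\cdot|_*$ be its dual inner product and norm on zero-sum vectors.

The next lemma says that $m_j$ and $f_j$ must be nearly parallel. Its proof passes from $I-Q_j$ to its inverse, a device familiar from the theory of common quadratic Lyapunov functions (see, e.g., [10]).

**Lemma 2 (Alignment).** Let $R$ be admissible with $r>0$, and consider the inequalities
$$|m_j|_*|f_j|_*-\langle m_j,f_j\rangle_*<r_j,\qquad j=1,\dots,n. \tag{2}$$

1. If $P$ is a certificate, then $S_{1-1/n}$ is a positive form, and (2) holds for every $\gamma\le1$ such that $S_\gamma$ is a positive form.
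2. If $S_1$ is a positive form and (2) holds for $\gamma=1$, then $P$ is a certificate.

*Proof:* Given $v$, let $y=Gv+r_j^{-1}(f_j^\top v)Ge_j$. Then
$$Ly=v-v_j\mathbf 1+r_j^{-1}(f_j^\top v)e_j .$$
Since $I-Q_j=(I-e_je_j^\top)L$, we get $(I-Q_j)y=v-v_j\mathbf 1$. Thus $v\mapsto y$ is a bijection of $\mathcal Y$, and
$$\|y\|_P^2-\|Q_jy\|_P^2=2v^\top Py-v^\top Pv=v^\top S_1v+\frac{2}{r_j}(m_j^\top v)(f_j^\top v). \tag{3}$$

In dimension at least two, the least eigenvalue of $ab^\top+ba^\top$ is $a^\top b-|a||b|$. So, when $S_\gamma$ is a positive form, (2) is equivalent to
$$v^\top S_\gamma v+\frac2{r_j}(m_j^\top v)(f_j^\top v)>0\quad\text{for all } j \text{ and all nonconstant }v .$$
With (3) and $S_\gamma\succeq S_1$, this proves Statement 2 and the second part of Statement 1.

Finally, let $\gamma=1-1/n$. A certificate also strictly contracts $\frac1n\sum_jQ_j=I-\gamma L$. For $y=Gv$ we have $\|y\|_P^2-\|(I-\gamma L)y\|_P^2=\gamma\,v^\top S_\gamma v$. Hence $S_\gamma$ is a positive form. ∎

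**Corollary 1 (Reciprocity suffices).** Every reciprocal admissible network satisfies SLC.

*Proof:* Here $L$ is self-adjoint for $\|\cdot\|_r$, with nonzero eigenvalues in $(0,2)$. Take the Dirichlet form $P=\operatorname{diag}(r)L$. Then $M=\operatorname{diag}(r)-rr^\top$, and both $P$ and $S_1=2M-P$ are positive forms. Since $m_j=r_jf_j$, the left side of (2) is zero. ∎

**Corollary 2 (Weights of a certificate).** Let $R$ be admissible with certificate $P$, and put $\gamma=1-1/n$ and $S=S_\gamma$. After rescaling $P$, there are $w_j>0$ with $\sum_jw_j=1$ such that
$$m_j=w_jf_j+\delta_j,\qquad |\delta_j^\top v|\le\sqrt{2w_jr_j}\,\|v\|_S\quad\text{for all }v. \tag{4}$$

*Proof:* Set $w_j=|m_j|_*/|f_j|_*$, which scales linearly with $P$. Then $|\delta_j|_*^2$ is $2w_j$ times the left side of (2). ∎

### B. Dimension-Free Bounds on Asymmetry

**Theorem 1 (Near-reciprocity).** Let $R$ be admissible and satisfy SLC. Then there is $w>0$ such that $\widehat R=\operatorname{diag}(w)^{1/2}R\operatorname{diag}(w)^{-1/2}$ satisfies
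$$\big\|\tfrac12(\widehat R-\widehat R^\top)\big\|_F<30 .$$

*Proof:* Use the notation of Corollary 2, and note that $\gamma\ge2/3$. Choose $U\in\mathbb R^{n\times(n-1)}$ so that the columns of $[U\ \ \mathbf 1]$ are orthonormal for the inner product $\sum_jw_jy_jz_j$. Write $LU=UL'+\mathbf 1b^\top$. Then $I-\widehat R$ is orthogonally similar to
$$\begin{bmatrix}L'&0\\ b^\top&0\end{bmatrix}.$$
Put $P'=U^\top PU$, $M'=U^\top MU$, and $S'=U^\top SU$. The Frobenius norm of the skew part of a matrix is its distance to the symmetric matrices. It therefore suffices to prove $\|L'-P'\|_F^2+|b|^2<900$.

By (1), $M'L'=P'$. By (4) and $w^\top U=0$,
$$M'=I+U^\top[\delta_1\cdots\delta_n]U=I+S'^{1/2}\Theta,\qquad 
\|\Theta\|_F^2\le\sum_j\frac{|\delta_j|_*^2}{w_j}\le2 .$$
The bound uses $|S'^{-1/2}U^\top\delta_j|=|\delta_j|_*$ and the orthonormality of the columns of $\operatorname{diag}(w)^{1/2}U$.

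For a unit vector $\xi$, put $s=\|\xi\|_{S'}$ and $\nu^2=2\xi^\top M'\xi=s^2+\gamma\,\xi^\top P'\xi$, with $\nu\geq 0$. Then
$$|\nu^2-2|\le2\sqrt2\,s .$$
The upper estimate gives $\gamma\,\xi^\top P'\xi\le 2+2\sqrt2s-s^2\le4$, so $\|P'\|\le6$. The lower estimate and $s\le\nu$ give $\nu\ge2-\sqrt2$, so $\|M'^{-1}\|\le(2+\sqrt2)^2/2$.

Since $S'\preceq M'+M'^\top$, we have $M'^{-1}S'M'^{-\top}\preceq M'^{-1}+M'^{-\top}$. Thus $\|M'^{-1}S'^{1/2}\|\le2+\sqrt2$, and
$$\|L'-P'\|_F=\|M'^{-1}S'^{1/2}\Theta P'\|_F\le(2+\sqrt2)\cdot\sqrt2\cdot6<29 .$$

It remains to bound $b$. For a unit vector $\xi$, put $y=U\xi$ and $u=Ly-(b^\top\xi)\mathbf 1$. Then $w^\top u=0$, $r^\top u=-b^\top\xi$, and $Mu=Py$. Hence
$$\|u\|_S^2=2u^\top Py-\gamma\|u\|_P^2\le\|y\|_P^2/\gamma\le9 .$$
From $M\mathbf 1=0$ we get $w-r=-\sum_j\delta_j$, and so
$$|b^\top\xi|=|(w-r)^\top u|\le3\sum_j\sqrt{2w_jr_j}\le3\sqrt2 .$$
Finally, $29^2+18<900$. ∎

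The constant $30$ has not been optimized. For the spectrum, the optimal constant can be found.

**Theorem 2 (Sharp spectral bound).** If $R$ is admissible and satisfies SLC, then
$$\Sigma_{1-1/n}(R)<1\qquad\text{and}\qquad \mathcal J(R)<\frac{64}{27}\Big(\frac n{n-1}\Big)^2. \tag{5}$$

*Proof:* Let $P$ be a certificate, and let $\gamma\in(0,1]$ be any value for which $S=S_\gamma$ is a positive form. We show that $\Sigma_\gamma(R)<1$. By Lemma 2, this applies to $\gamma=1-1/n$.

Work in $P$-orthonormal coordinates on $\mathcal Y$. Then $P=I$, and $M$ is the matrix of the map induced by $G$. Its eigenvalues $g_1,\dots,g_{n-1}$ are the numbers $1/\mu$. Choose a unitary $Z$ such that $Z^*MZ$ is upper triangular with this diagonal. For real $t_1,\dots,t_{n-1}$, set
$$N=M-\tfrac\gamma2I+\mathrm i\,Z\operatorname{diag}(t_k)Z^* .$$
Then $N+N^*=S\succ0$, so $N$ is invertible and $N^{-1}+N^{-*}=N^{-*}SN^{-1}$. This identity says that $\Omega=I-S^{1/2}N^{-1}S^{1/2}$ is unitary. With $a_j=S^{-1/2}m_j$ and $b_j=S^{-1/2}f_j$,
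$$-\operatorname{Re}f_j^\top N^{-1}m_j=\operatorname{Re}b_j^\top(\Omega-I)a_j\le|a_j||b_j|-a_j^\top b_j .$$
Summing and using (1) and (2) gives
$$-\operatorname{Re}\operatorname{tr}(N^{-1}M)\le\sum_j\big(|a_j||b_j|-a_j^\top b_j\big)<\sum_jr_j=1. \tag{6}$$
The first sum in (6) does not depend on the $t_k$.

Both $N$ and $M$ are triangular in the basis $Z$, so
$$\operatorname{tr}(N^{-1}M)=\sum_k\frac{g_k}{g_k-\gamma/2+\mathrm it_k}.$$
The number $s_k=2\operatorname{Re}g_k-\gamma$ is a diagonal entry of $Z^*SZ$, hence positive. As $t_k$ varies, $(g_k-\gamma/2+\mathrm it_k)^{-1}$ traces the circle with center and radius $1/s_k$, omitting $0$. The supremum of the left side of (6) is therefore
$$\sum_k\frac{|g_k|-\operatorname{Re}g_k}{s_k}=\Sigma_\gamma(R).$$
This proves the first inequality. The second follows from
$$0<(|\mu|+\operatorname{Re}\mu)(2\operatorname{Re}\mu-\gamma|\mu|^2)\le2|\mu|^2(2-\gamma|\mu|)\le\frac{64}{27\gamma^2}.\qquad∎$$

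Optimality comes from the following converse.

**Theorem 3 (Exact criterion).** A translation-invariant admissible network satisfies SLC if and only if
$$\Sigma_1(R)=\sum_\lambda\frac{|1-\lambda|-\operatorname{Re}(1-\lambda)}{1-|\lambda|^2}<1 .$$

*Proof:* Suppose SLC holds. Translations permute the matrices $Q_j$, so averaging a certificate over the group gives a translation-invariant certificate $P$. The characters diagonalize both $P$ and $R$. If $P$ has eigenvalue $p>0$ on a nontrivial character, then $S_1$ has eigenvalue $p(1-|\lambda|^2)/|\mu|^2>0$ there. The proof of Theorem 2 thus applies with $\gamma=1$.

Conversely, take $P=(L^\top L)^{1/2}$. On a nontrivial character, $M$ has eigenvalue $|\mu|/\mu$ and $S_1$ has eigenvalue $(1-|\lambda|^2)/|\mu|$. Every nontrivial unitary Fourier coefficient of $f_j$ has modulus $n^{-1/2}$, and $m_j=Mf_j$. Hence
$$|m_j|_*^2=|f_j|_*^2=\frac1n\sum_\lambda\frac{|\mu|}{1-|\lambda|^2},\qquad
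\langle m_j,f_j\rangle_*=\frac1n\sum_\lambda\frac{\operatorname{Re}\mu}{1-|\lambda|^2}.$$
So (2) reads $\Sigma_1(R)/n<1/n$, and Lemma 2 gives SLC. ∎

**Corollary 3 (Optimality of $64/27$).** The supremum of $\mathcal J(R)$ over admissible SLC networks on $n$ agents tends to $64/27$ as $n\to\infty$.

*Proof:* Fix $0<t<64/27$ and put $k=\lfloor\sqrt n\rfloor$. Take a real circulant matrix with row sums $1$, with $k$ conjugate pairs of eigenvalues $-\frac13\pm\mathrm i\sqrt{t/(2k)}$, and with all remaining nontrivial eigenvalues equal to $(2k/3-1)/(n-1-2k)$. Its trace, and hence its diagonal, is zero. For large $n$ it is admissible, with $\mathcal J=t$ and
$$\Sigma_1\to \frac{t}{(8/3)(8/9)}=\frac{27t}{64}<1 .$$
Apply Theorems 2 and 3. ∎

### C. Rigidity of Regular Networks

The preceding bounds use (2) summed over all agents. Using it agent by agent rules out even a local asymmetry.

**Theorem 4 (Rigidity).** Let $R=A/d$ be admissible and regular of degree $D$, with $n\ge400D^2$. Then $R$ satisfies SLC if and only if $A=A^\top$.

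*Proof:* Sufficiency is Corollary 1. For necessity, use the notation of Corollary 2, with $r_j=1/n$ and $\gamma\ge399/400$.

*Step 1: Entrywise bounds.* By (4),
$$S_{ii}+\gamma P_{ii}=2M_{ii}\le2w_i(1-1/n)+2\sqrt{2w_iS_{ii}/n}.$$
Equivalently, $(\sqrt{S_{ii}}-\sqrt{2w_i/n})^2+\gamma P_{ii}\le2w_i$. Using (4) once more gives
$$P_{ii}\le2w_i/\gamma,\qquad |e_i^\top\delta_k|\le\eta\sqrt{w_iw_k},\qquad \eta=\frac2{\sqrt n}+\frac2n. \tag{7}$$

*Step 2: Column bounds.* Let $u=Le_j$ and $t=(\sum_kw_ku_k^2)^{1/2}$. Since $Mu=Pe_j$,
$$\|u\|_S^2+\gamma\|u\|_P^2=2u^\top Mu\le2\|u\|_P\sqrt{P_{jj}} .$$
With (7), this gives $\|u\|_S^2\le2w_j/\gamma^2$ and $u^\top Mu\le4w_j/\gamma^2$.

Because $r^\top u=0$, (4) yields $u^\top Mu=t^2+\sum_ku_k\,\delta_k^\top u$. The vector $u$ has $D+1$ nonzero entries, so the last sum has modulus at most $t\|u\|_S\sqrt{2(D+1)/n}\le t\|u\|_S/10$. Therefore
$$t^2\le\frac{4w_j}{\gamma^2}+\frac{t\sqrt{2w_j}}{10\gamma},$$
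which implies $t^2\le5w_j$. As $|L_{kj}|\le dL_{kj}^2$, we obtain
$$\sum_kw_k|L_{kj}|\le5dw_j. \tag{8}$$

*Step 3: Approximate detailed balance.* Put $\tau=\max\{w_k/w_j:L_{kj}\ne0\}\ge1$. For $i\ne j$, the identity $P=ML$ reads
$$dP_{ij}=-w_iA_{ij}-\frac dn\sum_kw_kL_{kj}+d\sum_k(e_i^\top\delta_k)L_{kj}.$$
By (8), the second term has modulus at most $w_j/80$. Since $d\sum_k|L_{kj}|\le2D$ and $2D\eta\le0.21$, the third has modulus at most $0.21\sqrt{\tau w_iw_j}$. The symmetry of $P$ now gives
$$|w_iA_{ij}-w_jA_{ji}|\le\frac{w_i+w_j}{80}+0.42\sqrt{\tau w_iw_j}. \tag{9}$$
If $\tau>1$, apply (9) to a pair with $A_{ij}\ne0$ and $w_i=\tau w_j$. This gives $\tau-1\le(\tau+1)/80+0.42\tau$. Hence $\tau<2$ in all cases.

*Step 4: Exact symmetry.* Suppose $A\ne A^\top$. We claim that some pair satisfies
$$A_{ij}\ne0,\qquad A_{ji}\ne A_{ij},\qquad w_i\ge w_j .$$
If two opposite ties have opposite signs, order their endpoints by weight. Otherwise there is a one-way tie. By regularity, each agent has equally many incoming and outgoing one-way ties, so these ties contain a directed cycle. The weights cannot be strictly monotone around a cycle, which proves the claim.

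For such a pair, the left side of (9) is at least $w_i$. The right side is at most $(1/40+0.42\sqrt2)w_i<w_i$, a contradiction. ∎

Example 2 shows that the order $D^2$ cannot be reduced.

## V. Networks Beyond Single-Leader Contractivity

### A. Multi-Step Quadratic Contractivity

A usual way to relax a norm condition is to impose it only on products of $k$ matrices. The next bound holds even if it is imposed only on pure powers.

**Theorem 5 (Lower bound on the number of steps).** For every $\sigma_0<1$ there is $a>0$ with the following property. Let $R$ be admissible and translation invariant, with $\sigma(R)\le\sigma_0$. If some $P_0\succ0$ and integer $k\ge1$ satisfy $\|(Q_j-\Pi_j)^k\|_{P_0}\le1$ for all $j$, then $k\ge a\,\mathcal J(R)$.

The proof is in the Appendix. To apply it, let $R_{n,t}$ be a real circulant matrix with row sums $1$ whose nontrivial eigenvalues are the conjugate pairs $-\frac1{n-1}\pm\mathrm it$, together with one eigenvalue $-\frac1{n-1}$ when $n$ is even. Its diagonal is zero, and $\mathcal J(R_{n,t})\ge(n-2)t^2$. For any fixed $t\in(0,1)$, these networks require $k=\Omega(n)$.

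### B. Dimension-Free Sufficient Conditions

**Theorem 6 (Well-posedness without reciprocity).** Let $R$ be admissible with $r>0$, and put $r_{\max}=\max_j r_j$.

1. If $r_{\max}\le\frac12$ and $\sqrt2\,\sigma(R)+r_{\max}<1$, then all $Q_j-\Pi_j$ are strict contractions in a common norm.
2. If $\sigma(R)<1$, then $R$ is well posed.
3. Suppose $\sigma(R)<1$. Let the logic matrices have row sums $1$ and a common normalized left eigenvector $c>0$ at eigenvalue $1$. If each $C_i-\mathbf 1c^\top$ has operator norm less than $1$ for the weighted norm $\|\cdot\|_c$, then $1$ is a simple dominant eigenvalue of $\mathcal A(x)$ for all $x\in\Delta_n$.

*Proof of Statement 1.* Identify $\mathcal Y$ with $\{y:r^\top y=0\}$, equipped with the inner product of $\|\cdot\|_r$. The vectors $u_j=(e_j-r_j\mathbf 1)/\sqrt{r_j(1-r_j)}$ have unit length, and $Q_j$ induces the map
$$y\mapsto y'=Ry+(1-r_j)\langle u_j,y-Ry\rangle u_j .$$
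Define the norm
$$V(y)=\max\Big\{\frac{\|y\|_r}{\sqrt2},\ \max_k|\langle u_k,y\rangle|\Big\}.$$
Suppose $V(y)\le1$, and put $s=\sqrt2\,\sigma(R)$, so that $\|Ry\|_r\le s$. The component of $y'$ orthogonal to $u_j$ is that of $Ry$. Consequently,
$$|\langle u_j,y'\rangle|\le1-r_j(1-s),\qquad \|y'\|_r^2\le1+s^2<2 .$$
For $k\ne j$, we have $(1-r_j)|\langle u_k,u_j\rangle|=\sqrt{r_j(1-r_j)\,r_k/(1-r_k)}\le r_{\max}$. The vector $Ry-(1-r_j)\langle u_j,Ry\rangle u_j$ has norm at most $s$, so
$$|\langle u_k,y'\rangle|\le s+r_{\max}<1 .$$
Thus every $Q_j$ strictly contracts $V$ on $\mathcal Y$. As in Lemma 1, adding a small multiple of $|r^\top y|$ gives the required norm on $\mathbb R^n$.

*Proof of Statement 2.* This is a small-gain argument. We have $\|Ry\|_r\le\|y\|_r$, with equality only for constant $y$. Let $W(x)y=zy$ with $|z|\ge1$, so that
$$(z-x_i)y_i=(1-x_i)(Ry)_i .$$
If $x$ is not a vertex, then $|y_i|\le|(Ry)_i|$ for all $i$, so $y$ is constant. If $x=e_j$ and $z\ne1$, then $y_j=0$ and the same inequalities hold. If $x=e_j$ and $z=1$, they hold for $y-y_j\mathbf 1$.

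Hence the only eigenvalue with $|z|\ge1$ is $1$, and its eigenvectors are constant. It is algebraically simple because it has a left eigenvector not orthogonal to $\mathbf 1$, namely
$$\alpha_i(x)=\frac{r_i/(1-x_i)}{\sum_kr_k/(1-x_k)}\ \text{ off the vertices},\qquad \alpha(e_j)=e_j. \tag{10}$$

*Proof of Statement 3.* The complementary subspaces $\mathbb C^n\otimes\mathbf 1$ and $\mathbb C^n\otimes c^\perp$ are invariant. On the first, $\mathcal A(x)$ acts as $W(x)$. Let $\beta<1$ bound the norms of the $C_i$ on $c^\perp$. An eigenvector $(y_1,\dots,y_n)$ in the second subspace, with eigenvalue of modulus at least $1$, would satisfy
$$\|y_i\|_c\le\frac{\beta(1-x_i)}{1-\beta x_i}\Big\|\sum_kR_{ik}y_k\Big\|_c\le\beta\Big\|\sum_kR_{ik}y_k\Big\|_c .$$
Square and sum with weights $r_i$. Since $R$ does not increase $\|\cdot\|_r$, this forces $y=0$. ∎

**Remark 1.** Under Statement 3, the dominant left eigenvector of $\mathcal A(x)$ is $\alpha(x)\otimes c$, so the self-appraisal map is (10). The classification and convergence result [1, Theorem 1] depends only on this formula and on $r>0$. It therefore carries over to these networks without SLC.

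**Remark 2.** If $r=\mathbf 1/n$, $n\ge4$, and $\sigma(R)\le1/2$, the norm $V$ contracts by a factor $1-\Omega(1/n)$. It is within a factor $\sqrt2$ of $\|\cdot\|_r$. So for some $k=O(n)$, all products of $k$ matrices $Q_j$ contract $\|\cdot\|_r$ on $\mathcal Y$. For the networks $R_{n,1/4}$, the order of the bound in Theorem 5 is thus optimal.

The corresponding neighborhood for SLC shrinks with $n$.

**Corollary 4 (The radius of SLC).** Let $\sigma_n$ be the supremum of those $s$ for which every admissible $n$-agent network with $r=\mathbf 1/n$ and $\sigma(R)<s$ satisfies SLC. Then $\sigma_n=(1+o(1))\sqrt{2/n}$.

*Proof:* Let $\sigma=\sigma(R)$ be small and take $P=(L+L^\top)/2$. On $\mathbf 1^\perp$ we have $\|M-I\|\le\sigma/(1-\sigma)$ and $S_1=I+O(\sigma)$. Since $m_j=Mf_j$, the left side of (2) is at most
$$\tfrac12|m_j-f_j|_*^2\le\tfrac12\sigma^2(1+O(\sigma)).$$
For fixed $\varepsilon>0$ and large $n$, Lemma 2 therefore gives SLC whenever $\sigma\le(1-\varepsilon)\sqrt{2/n}$.

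Conversely, take $t=(1+\varepsilon)\sqrt{2/n}$. Then $\sigma(R_{n,t})=(1+o(1))t$ and $\Sigma_1(R_{n,t})\to(1+\varepsilon)^2$. By Theorem 3, SLC fails for large $n$. ∎

## VI. Examples

**Example 1 (A well-posed signed ring outside SLC).** Place $n\ge15$ agents on a ring. Each gives weight $1/5$ to the agents $1,2,3,5,6,7$ places ahead, and weight $-1/5$ to the agent $4$ places ahead. At a nonzero Fourier angle $\theta\in[-\pi,\pi]$,
$$|\lambda|=\frac15\left|\frac{\sin(7\theta/2)}{\sin(\theta/2)}-2\right| .$$
The quotient of sines is less than $7$ and at least $-1/\sin(\pi/7)>-3$. Hence $\sigma(R)<1$, and Theorem 6 shows that the network is well posed.

Since $R$ is normal, $\mathcal J(R)=\|\frac12(R-R^\top)\|_F^2=7n/50$. This violates (5) for every $n\ge19$.

The obstruction does not require antagonism. If each agent simply averages the next two agents, then $\mathcal J=n/4$ for $n\geq5$, and SLC fails for every $n\ge12$.

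**Example 2 (The order $D^2$ is optimal).** On $\mathbb Z_q^2$, $q\ge4$, let each agent weight equally the others in her row and column and the agent at offset $(1,1)$. This network is regular with $D=2q-1$ and $n=q^2>D^2/4$, and it is not symmetric.

Its nontrivial eigenvalues have the form $(q-2+\zeta)/D$ or $(-2+\zeta)/D$ with $|\zeta|=1$. Thus $|\lambda|<1/2$ and $|\operatorname{Im}\lambda|\le1/D$, which gives $\Sigma_1\le4n/(3D^2)<1$. By Theorem 3, SLC holds.

**Example 3 (The constant $1$ in Theorem 6 is optimal).** Let
$$R=(I_3-\varepsilon\Lambda)\otimes\tfrac12(\mathbf 1\mathbf 1^\top-I_3),\qquad
\Lambda=\begin{bmatrix}-1&5&-4\\0&-1&1\\1&-4&3\end{bmatrix}.$$
The matrix $\Lambda$ has zero row and column sums, and its nonzero eigenvalues are $(1\pm\mathrm i\sqrt{11})/2$. So $R$ is admissible with uniform centrality for $0<\varepsilon<1/3$, and $\sigma(R)\to1$ as $\varepsilon\to0$.

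Let $j$ be an agent in the third block. The spectrum of $Q_j$ contains that of $R$ with row and column $j$ deleted. At $\varepsilon=0$ this submatrix is symmetric with a double eigenvalue $1$. By first-order perturbation theory [11, Ch. II], the two eigenvalues move according to the leading $2\times2$ block of $-\Lambda$, and equal $1+\varepsilon+o(\varepsilon)$. Hence $R$ is not well posed for small $\varepsilon>0$.

## VII. Concluding Remarks

SLC holds for all reciprocal admissible networks, but it permits only a bounded total departure from reciprocity. Multi-step quadratic versions of it can need a number of steps proportional to the size of the group. Theorem 6 shows that many of the excluded directed networks still have the social power dynamics described in [1].

Two questions remain open. One is the best constant in Theorem 1. The other is the analogue of $\sigma_n$ for contraction in an arbitrary norm, which Theorem 6 shows to be at least $(1-1/n)/\sqrt2$.

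## Appendix

*Proof of Theorem 5.* Implied constants depend only on $\sigma_0$. Since $\mathcal J(R)\le n$, we may assume that $k/n$ is below any prescribed positive constant. In particular, $n$ is large.

Pass to $\mathcal Y$ as in Lemma 1 and average the resulting form over translations. This gives an inner product in which the nontrivial characters are orthogonal and every $Q_j^k$ has norm at most $1$. All norms below come from this inner product. Fix $j$, let $T=R+e_jf_j^\top L$ be the map induced by $Q_j$, and let $\kappa=\|e_jf_j^\top\|\ge f_j^\top e_j\ge2/3$.

*Step 1: The slow eigenvalue.* Put $\varrho=(1+\sigma_0)/2$. For $|z|\ge\varrho$, the rank-one resolvent formula gives
$$(z-T)^{-1}=(z-R)^{-1}+\frac{(z-R)^{-1}e_jf_j^\top L(z-R)^{-1}}{\psi(z)},\qquad
\psi(z)=\frac1n+\Big(1-\frac1z\Big)\frac1n\sum_\lambda\frac z{z-\lambda}.$$
Each $z/(z-\lambda)$ has real part greater than $1/2$. So the second term of $\psi$ has modulus at least $|1-1/z|/3$. By Rouché's theorem in the variable $1/z$, the function $\psi$ has exactly one zero $z_*$ in $|z|\ge\varrho$. This zero is simple and real, with $0<1-z_*=O(1/n)$. Also $1/\psi=O(1)$ on $|z|=\varrho$.

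*Step 2: Its spectral projector.* The projector is $E=h\ell^\top/\ell^\top h$, where $h=(z_*-R)^{-1}e_j$ and $\ell^\top=f_j^\top L(z_*-R)^{-1}$. Expanding in characters, and using Cauchy–Schwarz in the second line, gives
$$\ell^\top h=\frac1n\sum_\lambda\frac{\mu}{(z_*-\lambda)^2}=\frac1n\sum_\lambda\operatorname{Re}\frac1\mu+O(1/n)=\Theta(1),$$
$$\|h\ell^\top\|\ge\frac1n\sum_\lambda\frac{|\mu|}{|z_*-\lambda|^2}=\frac1n\sum_\lambda\frac1{|\mu|}+O(1/n).$$
Since $|\mu|^{-1}-\operatorname{Re}\mu^{-1}\ge(\operatorname{Im}\lambda)^2/16$, it follows that
$$\mathcal J(R)=O\big(n(\|E\|-1)+1\big). \tag{11}$$
The maps $L$ and $z_*-R$ and their inverses have bounded norms, so $\|E\|=\Theta(\kappa)$.

*Step 3: The projector is nearly orthogonal.* Integrating $z^t(z-T)^{-1}$ over $|z|=\varrho$ gives
$$T^t=z_*^tE+F,\qquad EF=FE=0,\qquad \|F\|=O(\varrho^t\|E\|).$$
Take $t=t_0k$, with an integer constant $t_0$ large enough that $\|F\|\le\|E\|/12$. Since $k/n$ is small, $b=z_*^t\ge1/2$. From $\|T^t\|\le1$ we get $\|E\|\le12/5$, and hence $\|F\|\le1/5$.

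In orthonormal coordinates, write $E=u(u+v)^\top$ with $|u|=1$ and $v\perp u$. Then $\|E\|^2=1+|v|^2$. Since $F^\top(u+v)=0$,
$$(T^t)^\top u=bu+(bI-F^\top)v .$$
The two terms on the right are orthogonal, because $T^tu=bu$. Therefore $1\ge b^2+(3/10)^2|v|^2$, and
$$\|E\|-1\le|v|^2=O(1-b^2)=O(k/n).$$
Substituting into (11) gives $\mathcal J(R)=O(k)$. ∎
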